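# Learner-aware Teaching across Tasks: The Price of Unknown Preference Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An inverse reinforcement learning (IRL) agent with constraints of its own follows a demonstration only as far as they permit. We study a teacher who meets the same learner in an arbitrary sequence of $T$ tasks and may demonstrate only one policy per task. The learner's convex preference set is an unknown member of a known class, and the learner matches feature expectations in a known norm.

Under exact feedback, with normalized rewards and at least two reward features, we determine the minimax total regret against a fully informed teacher up to an absolute constant, for every class and every norm. It is $\Theta(\min\{T,B\})$, where $B$ is a combinatorial dimension of the class that does not involve the environments or the rewards. Regret is therefore either bounded or linear. We compute $B$ for the standard constraint families.

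For Euclidean matching, $N$ candidate learners and $\sigma$-sub-Gaussian observation noise, we obtain regret $O(\log N+\sqrt{\sigma}\,T^{3/4}\log^{1/4}N)$, with a matching lower bound in high dimension for large $N$. All results concern information and not running time.

## 1 Introduction

In IRL, a learner acquires a behavior by matching the feature expectations of a teacher's demonstrations [2]. Tschiatschek, Ghosh, Haug, Devidze and Singla [1] observed that an optimal policy can be a poor demonstration when the learner has preference constraints. The admissible behavior closest to it may earn much less than the best admissible behavior. For unknown constraints, they proposed two teachers that improve their demonstrations over many rounds of one fixed task.

A learner's preferences usually outlast the task. A household robot keeps its safety limits from one chore to the next, and a trainee keeps her aversions from one exercise to the next. The teacher may get only one attempt at each task, while the dynamics and the reward change every time. What is the total cost of not knowing the learner, and which property of its possible preferences determines that cost?

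We answer this question for the hard-constraint learner of [1]. Our main contributions are:

I. We show that a suitably randomized demonstration loses reward only to the extent that it exposes an error in the teacher's model of the learner. This holds for every norm and for arbitrary, even nonconvex, models (Lemma 1).

II. Under exact feedback, we show that the minimax regret lies between $\frac1{32}\min\{T,B\}$ and $2\min\{T,B\}$, where $B$ is the *blocking dimension* of the preference class (Theorem 1).

III. We compute $B$ for box constraints and linear constraints (Theorem 2). For $m\ge2$ box constraints with unknown real thresholds, total regret is $\Theta(m\log m)$ if the teacher sees all of the learner's feature expectations. It is linear in $T$ if the teacher sees only the reward features.

IV. For finitely many candidate learners, we handle bounded errors in any norm (Theorem 3) and sub-Gaussian noise in the Euclidean norm (Theorem 4). The second bound is free of the dimension and is optimal among such bounds for large classes (Theorem 5).

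## 2 Problem Setting

**Environment.** A *task* consists of a finite discounted MDP, reward features $\phi_r:\mathcal S\to\mathbb R^{d_r}$, preference features $\phi_c:\mathcal S\to[0,1]^{d_c}$, and a reward vector $w$. A policy $\pi$ has discounted feature expectations $\mu_r(\pi)$ and $\mu_c(\pi)$, and reward $\langle w,\mu_r(\pi)\rangle$. The set $\Omega$ of all pairs $(\mu_r(\pi),\mu_c(\pi))$ is a polytope [3]. Its projection to $\mathbb R^{d_r}$ is $\Omega_r$.

Every polytope in $\mathbb R^{d_r}\times\mathbb R_+^{d_c}$ arises in this way. Take a start state with zero features and one action per vertex $p$. Let that action lead to an absorbing state with features $\frac{1-\gamma}{\gamma}p$, where the discount $\gamma$ is close enough to 1.

**Basic definitions.** We fix a norm $\|\cdot\|$ on $\mathbb R^{d_r}$ with dual norm $\|\cdot\|_*$, and choose units so that every task has
$$\operatorname{diam}\Omega_r\le1,\qquad \|w\|_*\le1 .$$
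The learner has a nonempty closed convex *preference set* $G\subseteq\mathbb R^{d_c}_+$. A policy is *admissible* if $\mu_c(\pi)\in G$. In a given task, put
$$K=\{\mu_r(\pi):\pi\text{ admissible}\},\qquad V=\max_{z\in K}\langle w,z\rangle,\qquad f(x)=\operatorname{dist}(x,K).$$
We assume that every task presented has an admissible policy. Then $K$ is nonempty, compact and convex.

**A learner and a teacher.** The set $G$ is fixed in advance. The teacher knows the norm and a class $\mathcal G\ni G$. In round $t$:

1. An adversary, who may use the past, reveals a task.
2. The teacher demonstrates one policy. As in [1, Section 5], the learner receives its feature expectations $x_t\in\Omega_r$.
3. The learner outputs a policy with feature expectations $(y_t,c_t)$.

Under *reward-feature feedback*, the feedback used in [1], the teacher sees $y_t$. Under *full feedback*, it sees $(y_t,c_t)$. The regret is
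$$\mathrm{Reg}_T=\sum_{t=1}^T\big(V_t-\langle w_t,y_t\rangle\big).$$

**Key challenge.** The teacher never observes $V_t$. A cautious demonstration is copied exactly and gives no sign that the learner could have done better. An ambitious one may send the learner to a poor policy. The teacher has a single demonstration with which to teach well and to test every direction of possible improvement.

## 3 Learner Model

### 3.1 Learner with Hard Preference Constraints

Given $x$, this learner outputs an admissible policy whose reward features $y$ satisfy $\|x-y\|=f(x)$. Ties may be broken adversarially. For $L^p$ norms this is the learner of [1, Section 3.1], and it is our default. A teacher who knows $G$ obtains reward $V$ by demonstrating the best admissible policy, and no teacher can obtain more.

We write $\mathfrak R_T(\mathcal G)$ for the infimum over randomized teachers of the worst-case value of $\mathbb E\,\mathrm{Reg}_T$. The worst case is over $G\in\mathcal G$, the tasks and the tie-breaking.

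### 3.2 Learner with Soft Preference Constraints

For the Euclidean norm we also consider the maximum causal entropy learner of [1, Eq. (1)], with no free tolerance for reward mismatch. It maximizes
$$H(\pi)-C_r\|\mu_r(\pi)-x\|_2-C_c\|(g(\mu_c(\pi))-\delta)_+\|_2 .$$
Here $H$ is the discounted causal entropy, $g$ is a vector of convex functions, and $G=\{c:g(c)\le\delta\}$. In Appendix D.1 we check that its response $y(x)$ is continuous and satisfies
$$\langle x-y(x),\,z-y(x)\rangle\le\zeta\,\|x-y(x)\|_2\qquad\text{for all }z\in K,\tag{1}$$
with $\zeta=\ln|\mathcal A|/((1-\gamma)C_r)$, where $\mathcal A$ is the action set. The Euclidean hard learner satisfies (1) with $\zeta=0$. For soft learners our benchmark remains $V$, the best admissible reward.

## 4 Learner-aware Teaching under Exact Feedback

### 4.1 The Blocking Dimension

Let $P,Q\subset\mathbb R^{d_c}_+$ be nonempty polytopes. We say that

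- $G$ *reaches* $Q$ if $G\cap Q\neq\emptyset$;
- $G$ is *blocked* at $(P,Q)$ if it reaches $P$ and is disjoint from $(1-\theta)P+\theta Q$ for every $\theta\in(0,1]$.

A blocked learner can be at $P$ but cannot move toward $Q$ at all. The two properties exclude each other, and $G$ may have neither.

**Definition.** Consider a complete binary tree whose internal nodes are labeled by pairs $(P,Q)$. The class $\mathcal G$ *shatters* the tree if, for each root-to-leaf path, some $G\in\mathcal G$ reaches $Q$ at every left turn and is blocked at $(P,Q)$ at every right turn.

The dimension $B_{\rm poly}(\mathcal G)$ is the supremum of the depths of shattered trees. The dimension $B_{\rm pt}(\mathcal G)$ is defined in the same way, with $P$ and $Q$ restricted to single points. Both equal $-1$ for the empty class.

These are Littlestone dimensions [4] of partial concept classes [5]. Distinct leaves need distinct sets, so
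$$B_{\rm pt}\le B_{\rm poly}\le\log_2|\mathcal G|.$$
A cone is blocked at $(\{0\},\{q\})$ exactly when it omits $q$. For classes of cones, $B_{\rm pt}$ is therefore the ordinary Littlestone dimension. For other classes it can be finite while the Littlestone dimension is infinite, as it is for boxes.

**Theorem 1.** *Let $\mathcal G$ be any nonempty class of preference sets, let $d_r\ge2$, and fix any norm. Put $B=B_{\rm pt}(\mathcal G)$ under full feedback and $B=B_{\rm poly}(\mathcal G)$ under reward-feature feedback. Then, for every $T$,*
$$\tfrac1{32}\min\{T,B\}\ \le\ \mathfrak R_T(\mathcal G)\ \le\ 2\min\{T,B\}.$$
*If $B<\infty$, then for each $\varepsilon>0$ a single teacher has expected regret at most $2B+\varepsilon$ for all $T$.*

The constants do not depend on the norm, the number of features, or the sizes of the MDPs. The proof is in Appendix B.

### 4.2 A Learner-aware Teacher Using Gibbs Demonstrations: GIBBS-TEACH

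The teacher predicts a single scalar function, the distance $f$ by which the learner will miss a demonstration. Given a prediction $\hat f$ and a temperature $\eta>0$, it draws $x\in\Omega_r$ from the density
$$q(x)\ \propto\ \exp\big((\langle w,x\rangle-\hat f(x))/\eta\big),\tag{2}$$
taken with respect to Lebesgue measure on the affine hull of $\Omega_r$. Define
$$\ell(x)=V-\langle w,x\rangle+f(x).$$
Since $\|w\|_*\le1$, the response $y$ to $x$ satisfies $0\le V-\langle w,y\rangle\le\ell(x)$.

**Lemma 1.** *For every 1-Lipschitz $\hat f:\Omega_r\to\mathbb R$, convex or not,*

*(a)* $\ \mathbb E_q\,\ell\le d_r\eta+2\,q(f\ne\hat f)$;

*(b)* $\ \mathbb E_q\,\ell\le e^2d_r\eta+2e^4\,q(|f-\hat f|>\eta)$.

In (a), the temperature can be arbitrarily small. The expected regret, which the teacher cannot see, is then controlled by the probability of a prediction error, which it can see.

It remains to predict with few errors. For $y\in\Omega_r$, let $F(y)=\{c:(y,c)\in\Omega\}$. Under reward-feature feedback, the only *witness* of $y$ is the polytope $F(y)$. Under full feedback, the witnesses of $y$ are the single points of $F(y)$. In both cases the feedback supplies a witness $P_t$ of $y_t$ that $G$ reaches, namely $F(y_t)$ or $\{c_t\}$.

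> **Algorithm 1 (GIBBS-TEACH).** Start with $\mathcal V=\mathcal G$. In round $t$:
>
> 1. Call $Q$ *plausible* if the members of $\mathcal V$ that reach $Q$ form a class of dimension $B(\mathcal V)$. Let $Y$ be the set of points of $\Omega_r$ that have a plausible witness.
> 2. Put $\hat f=\operatorname{dist}(\cdot,Y)$, or $\hat f\equiv2$ if $Y$ is empty. Draw $x_t$ from (2) with $\eta=\varepsilon/(2d_rt^2)$.
> 3. If $\|x_t-y_t\|<\hat f(x_t)$, keep only the members of $\mathcal V$ that reach $P_t$.
> 4. If $\|x_t-y_t\|>\hat f(x_t)$, choose $y'\in Y$ with $\|x_t-y'\|<\|x_t-y_t\|$ and a plausible witness $Q$ of $y'$. Keep only the members of $\mathcal V$ that are blocked at $(P_t,Q)$.

### 4.3 Specific Classes of Constraints

**Theorem 2.**

*(a) **Avoided features.** For the sets $\{c:c_j=0\text{ for all }j\in J\}$ with unknown $J\subseteq\{1,\dots,d_c\}$, both dimensions equal $d_c$.*

*(b) **Unknown thresholds.** Let $g_1,\dots,g_m$ be known real-valued convex functions, with $m\ge2$. The sets $\{c:g_j(c)\le\delta_j\text{ for all }j\}$ with unknown $\delta\in\mathbb R^m$ have $B_{\rm pt}=O(m\log m)$. For boxes, where $g_j(c)=c_j$, we have $B_{\rm pt}=\Theta(m\log m)$ and $B_{\rm poly}=\infty$.*

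*(c) **Unknown linear constraints.** For $m$ linear inequalities with integer coefficients in $[-M,M]$, both dimensions are $\Theta(md_c\log M)$ whenever $d_c\ge5$ and $M\ge4m^4$. With real coefficients, both are infinite already for $m=1$ and $d_c=2$.*

By Theorem 1, each statement is a statement about regret. Part (b) needs no margin and no bound on precision. Part (c) says that the total cost of not knowing linear constraints is proportional to the number of bits needed to write them down. The proof is in Appendix C.

## 5 Learner-aware Teaching under Inexact Feedback

### 5.1 Bounded Errors

Lemma 1(b) allows errors in the class, in the learner's computation and in the observations.

**Theorem 3.** *Fix any norm, a known $\rho>0$, and $N$ candidate preference sets. Suppose that in every round:*

- *one fixed candidate has its set $K$ within Hausdorff distance $\rho$ of the true one;*
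- *the response satisfies $\big|\,\|x_t-y_t\|-f_t(x_t)\big|\le\rho$;*
- *the teacher observes a point $o_t$ with $\|o_t-y_t\|\le\rho$.*

*Then some teacher has $\mathbb E\,\mathrm{Reg}_T\le110\log_2N+38\,d_r\rho T$.*

In particular, a margin removes the obstruction for real coefficients in Theorem 2(c).

**Corollary 1.** *Let the learner have $m$ unknown hard linear constraints with real coefficients and right-hand sides in $[-1,1]$. Suppose that, for known $L\ge1\ge\kappa>0$, every task has $\|\mu_c\|_1\le L$ and admits a policy satisfying all constraints with slack $\kappa$. Then exact reward-feature feedback suffices for expected regret $O(md_c\log(2Ld_rT/\kappa))$.*

### 5.2 A Learner-aware Teacher Using Fixed Points: FIX-TEACH

A few trajectories of the learner give observations whose errors are not small. We now use the Euclidean norm and assume that the teacher sees $o_t=y_t+\xi_t$, where
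$$\mathbb E\big[e^{\langle v,\xi_t\rangle}\mid\text{past, task, }x_t\big]\le e^{\sigma^2\|v\|^2/2}\qquad\text{for all }v.\tag{3}$$
There are $N\ge2$ candidate learners, one of which is the true one. In each task, candidate $h$ has a known continuous response map $y_h:\Omega_r\to\Omega_r$. A hard candidate with no admissible policy is assigned the identity map.

> **Algorithm 2 (FIX-TEACH).** Start with uniform weights $p_1$. In round $t$:
>
> 1. Define the predicted response $\hat y(x)=\arg\min_v\sum_hp_t(h)\sqrt{8\sigma^2+\|v-y_h(x)\|^2}$.
> 2. Demonstrate a solution of $x_t=\operatorname{Proj}_{\Omega_r}(\hat y(x_t)+\alpha w_t)$.
> 3. Set $p_{t+1}(h)\propto p_t(h)\exp\big(-\|o_t-y_h(x_t)\|^2/(4\sigma^2)\big)$.

The minimizer in step 1 is unique and continuous in $x$, so Brouwer's theorem provides $x_t$. The map in step 2 is the fallback update of ADAWARE-LIN in [1], applied to a predicted response instead of an observed one.

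**Theorem 4.** *Suppose that (3) holds and that the true learner satisfies (1) in every task, with $\sigma>0$ and $\zeta\ge0$ known. With $\alpha=\zeta+8\sqrt\sigma\,(\ln N/T)^{1/4}$, FIX-TEACH has*
$$\mathbb E\,\mathrm{Reg}_T\le18\ln N+4\sqrt\sigma\,T^{3/4}(\ln N)^{1/4}+\zeta T.$$

For hard learners the last term vanishes. When $T\ge\log_2N$, the first term is necessary by Theorems 1 and 2(a). The second is necessary as well.

**Theorem 5.** *Let $N\ge2^{16}$ and $\ln N\le nT\le N$. There is a task with $d_r=d_c=N+1$, and there are $N$ Euclidean hard learners with one linear constraint each, with the following properties. The average features of $n$ independent trajectories satisfy (3) with $\sigma=O(n^{-1/2})$. If the task is repeated $T$ times, every teacher who sees $n$ state trajectories of the learner per round has, for one of the learners,*
$$\mathbb E\,\mathrm{Reg}_T\ge\tfrac1{20}\,n^{-1/4}\,T^{3/4}(\ln N)^{1/4}.$$

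The proofs for this section are in Appendix D.

## 6 Related Work

Machine teaching for IRL has treated learners with mismatched features [19] and learners that update sequentially [18]. Our learner models come from [1], whose guarantees concern one repeated task. There, ADAWARE-VOL needs $O(m^{d_r})$ rounds for polytopes with $m$ inequalities, and the rate for ADAWARE-LIN assumes that a line search keeps succeeding. For a single Euclidean task, teaching is a simple bilevel problem in the sense of [17]. If demonstrations could lie outside $\Omega_r$, one distant Euclidean query would suffice [16].

The closest earlier result on changing tasks is that of Jabbari, Rogers, Roth and Wu [9], who predict solutions of linear programs with fixed unknown constraints. They give mistake bounds under finite precision and show that finite precision is necessary. Theorem 2(c) parallels those findings. Their predictor is shown the optimal solution after every round, whereas our teacher never sees it. Optimal demonstrations are also the feedback in repeated IRL [10] and in recent bounds for unknown rewards [20, 21]. Lindner et al. [11] infer shared constraints passively from safe demonstrations. Sridharan and Yoo [12] study online learning in which the algorithm itself must respect an unknown constraint.

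The key challenge of Section 2 resembles apple tasting [6], where realizable problems can have regret of order $\sqrt T$ [7]. Theorem 1 shows that no such intermediate regime occurs here under exact feedback. Reducing decisions to online prediction is the theme of [13, 14]. Since $\ell$ is convex, convex bandit methods [14, 15] are also relevant. Their bounds scale as $\sqrt T$ times a polynomial in the dimension, and can improve on Theorem 4 when $d_r$ is small.

Several ingredients of our proofs are borrowed:

- The trees, the halving argument and the rule of keeping the larger dimension are Littlestone's [4]. Lower bounds from a random leaf are standard [26].
- The term $d_r\eta$ is familiar from simulated annealing on convex bodies [8].
- Choosing a fixed point of a forecast recalls defensive forecasting [22], and the robustness of geometric medians is classical [23].

We have not found Lemma 1 or the characterization by blocking in earlier work.

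## 7 Conclusions and Outlook

With exact feedback and a known matching norm, one combinatorial quantity determines the total cost of not knowing a learner's hard constraints. When it is finite, one demonstration per task keeps the expected total loss bounded over any sequence of tasks. With noise, Euclidean matching and a large finite class, the optimal dimension-free dependence on the horizon becomes $T^{3/4}$.

Three questions remain open. We make no claim that our teachers are computationally efficient. For soft learners, we compete with the best admissible policy and not with the bilevel optimum of [1], which may profit from violations. Finally, Theorem 5 uses state trajectories, and seeing the learner's actions may allow a better rate.

## References

[1] S. Tschiatschek, A. Ghosh, L. Haug, R. Devidze, A. Singla. Learner-aware teaching: Inverse reinforcement learning with preferences and constraints. NeurIPS, 2019.

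[2] P. Abbeel, A. Ng. Apprenticeship learning via inverse reinforcement learning. ICML, 2004.

[3] E. Altman. *Constrained Markov Decision Processes*. 1999.

[4] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

[5] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.

[6] D. Helmbold, N. Littlestone, P. Long. Apple tasting. *Information and Computation*, 2000.

[7] V. Raman, U. Subedi, A. Raman, A. Tewari. Apple tasting: Combinatorial dimensions and minimax rates. COLT, 2024.

[8] A. Kalai, S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 2006.

[9] S. Jabbari, R. Rogers, A. Roth, Z. S. Wu. Learning from rational behavior: Predicting solutions to unknown linear programs. NeurIPS, 2016.

[10] K. Amin, N. Jiang, S. Singh. Repeated inverse reinforcement learning. NeurIPS, 2017.

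[11] D. Lindner, X. Chen, S. Tschiatschek, K. Hofmann, A. Krause. Learning safety constraints from demonstrations with unknown rewards. AISTATS, 2024.

[12] K. Sridharan, S. W. W. Yoo. Online learning with unknown constraints. arXiv:2403.04033.

[13] D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.

[14] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.

[15] T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. arXiv:2006.00475.

[16] Z. Woodstock. High-precision linear minimization is no slower than projection. arXiv:2501.18454.

[17] J. Cao, R. Jiang, E. Yazdandoost Hamedani, A. Mokhtari. An accelerated gradient method for convex smooth simple bilevel optimization. arXiv:2402.08097.

[18] P. Kamalaruban, R. Devidze, V. Cevher, A. Singla. Interactive teaching algorithms for inverse reinforcement learning. IJCAI, 2019.

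[19] L. Haug, S. Tschiatschek, A. Singla. Teaching inverse reinforcement learners via features and demonstrations. NeurIPS, 2018.

[20] N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464.

[21] P. Dewasurendra. Multiscale reward hedging from correct demonstrations. arXiv:2608.06825.

[22] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.

[23] S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 2015.

[24] J. Ho, S. Ermon. Generative adversarial imitation learning. NeurIPS, 2016.

[25] L. Evans, R. Gariepy. *Measure Theory and Fine Properties of Functions*. 1992.

[26] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

## A List of Appendices

- Appendix B proves Lemma 1 and Theorem 1.
- Appendix C proves Theorem 2.
- Appendix D verifies (1) and proves the results of Section 5.

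## B Details for Teaching under Exact Feedback (Sections 4.1 and 4.2)

### B.1 Proof of Lemma 1

We work in the affine hull of $\Omega_r$, of dimension $k\le d_r$. If $k=0$, then $\ell=0$ and there is nothing to prove. We use two facts about Lipschitz functions [25, Section 3.1]: they are differentiable almost everywhere, and the derivative vanishes almost everywhere on the zero set.

**(a)** Choose $z\in K$ with $\langle w,z\rangle=V$, and put $U=\langle w,\cdot\rangle-\hat f$. For $\theta\in[0,1)$, the map $x\mapsto x+\theta(z-x)$ sends $\Omega_r$ injectively into itself and has Jacobian $(1-\theta)^k$. Hence
$$(1-\theta)^k\int_{\Omega_r}e^{U(x+\theta(z-x))/\eta}\,dx\ \le\ \int_{\Omega_r}e^{U(x)/\eta}\,dx,$$
with equality at $\theta=0$. The difference quotients of the integrand are bounded, so we may differentiate at $\theta=0^+$ under the integral. Writing $\hat f'(x;v)$ for the directional derivative, we get
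$$\mathbb E_q\big[\langle w,z-x\rangle-\hat f'(x;z-x)\big]\le k\eta .$$
Since $\ell(x)=\langle w,z-x\rangle+f(x)$, this gives
$$\mathbb E_q\,\ell\le k\eta+\mathbb E_q\big[f(x)+\hat f'(x;z-x)\big].\tag{4}$$

Almost everywhere on $\{f=\hat f\}$, the two functions have the same derivative. There, convexity of the true distance $f$ gives
$$f(x)+\hat f'(x;z-x)=f(x)+f'(x;z-x)\le f(z)=0 .$$
Elsewhere, the bracket in (4) is at most $2\|z-x\|\le2$. This proves (a).

**(b)** Let $\tilde f$ be the pointwise median of $\hat f-\eta$, $f$ and $\hat f+\eta$. It is 1-Lipschitz, it lies within $\eta$ of $\hat f$, and $\{\tilde f\ne f\}=\{|f-\hat f|>\eta\}$. The density $\tilde q$ that (2) assigns to $\tilde f$ satisfies $e^{-2}\le\tilde q/q\le e^2$. Using $\ell\ge0$ and (a),
$$\mathbb E_q\,\ell\le e^2\,\mathbb E_{\tilde q}\,\ell\le e^2d_r\eta+2e^2\,\tilde q(\tilde f\neq f)\le e^2d_r\eta+2e^4\,q(|f-\hat f|>\eta).\qquad\square$$

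### B.2 Proof of Theorem 1: Upper Bound

Each round has regret at most 1, so it suffices to treat $B<\infty$. We claim that $G$ always stays in $\mathcal V$, and that $B(\mathcal V)$ drops whenever $f(x_t)\ne\hat f(x_t)$. Recall that $f(x_t)=\|x_t-y_t\|\le1$.

*Case $f(x_t)<\hat f(x_t)$.* Then $y_t\notin Y$, so its witness $P_t$ is not plausible. Step 3 therefore lowers the dimension. It keeps $G$, which reaches $P_t$.

*Case $f(x_t)>\hat f(x_t)$.* Then $Y$ is nonempty and the point $y'$ of step 4 exists. For $\theta\in(0,1]$, put $y_\theta=(1-\theta)y_t+\theta y'$. Convexity of the norm gives $\|x_t-y_\theta\|<f(x_t)$. Hence $y_\theta\notin K$, which means $G\cap F(y_\theta)=\emptyset$. Convexity of $\Omega$ gives
$$(1-\theta)P_t+\theta Q\subseteq F(y_\theta).$$
So $G$ is blocked at $(P_t,Q)$ and is kept.

The members of $\mathcal V$ that reach $Q$ shatter a tree of depth $B(\mathcal V)$, because $Q$ is plausible. Suppose the blocked members did too. Joining the two trees under the root $(P_t,Q)$ would give a shattered tree of depth $B(\mathcal V)+1$, which is impossible. Step 4 therefore lowers the dimension.

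Since $\mathcal V$ stays nonempty, at most $B$ rounds have $f(x_t)\neq\hat f(x_t)$. Given the past and the current task, both $f$ and $\hat f$ are fixed, so Lemma 1(a) applies. Summing over the rounds,
$$\mathbb E\,\mathrm{Reg}_T\le\sum_{t\ge1}\frac{\varepsilon}{2t^2}+2B\le2B+\varepsilon.\qquad\square$$

*Remark.* In each round, the regret and the drop in dimension are bounded by Borel functions of $x_t$. If a class is so irregular that the algorithm is not measurable in the history, the bound still holds for iterated outer expectations, by backward induction.

### B.3 Proof of Theorem 1: Lower Bound

By Auerbach's lemma, there are unit vectors $e_1,e_2$ and functionals $e_1^*,e_2^*$ of dual norm 1 such that $\langle e_i^*,e_j\rangle$ is 1 for $i=j$ and 0 otherwise. Put
$$v_1=\tfrac23e_1,\qquad v_2=\tfrac13e_2,\qquad w=\tfrac3{16}e_1^*+\tfrac34e_2^*.$$
Let $S=[0,v_1]$ and $\Delta=\operatorname{conv}\{0,v_1,v_2\}$. Then $\operatorname{diam}\Delta\le1$ and $\|w\|_*\le1$. Also $\langle w,v_1\rangle=\frac18$ and $\langle w,v_2\rangle=\frac14$.

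To a node $(P,Q)$ we associate the task with reward vector $w$ and
$$\Omega=\operatorname{conv}\big((S\times P)\cup(\Delta\times Q)\big).$$
Here $\Omega_r=\Delta$. Consider a demonstration $x=av_1+bv_2$ with $a,b\ge0$ and $a+b\le1$.

*If $G$ reaches $Q$*, then $K=\Delta$. The learner copies $x$, and the regret is $\frac14-\frac a8-\frac b4$.

*If $G$ is blocked*, an admissible point of $\Omega$ puts no weight on $\Delta\times Q$, so $K=S$. The response $a'v_1$ satisfies
$$\tfrac23|a-a'|=|\langle e_1^*,x-a'v_1\rangle|\le\|x-a'v_1\|\le\|x-av_1\|=\tfrac b3 .$$
Thus $a'\le a+\frac b2$, and the regret is at least $\frac18-\frac a8-\frac b{16}$.

The two regrets sum to at least $\frac38-\frac a4-\frac{5b}{16}\ge\frac1{16}$.

Now take a shattered tree of depth $\min\{T,B\}$. Choose a uniformly random path and a set $G$ that realizes it. Present the tasks along this path, and repeat the last one if rounds remain.

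Break ties between nearest points by a fixed rule. Under full feedback, $P$ and $Q$ are single points. Let the learner use the point of $Q$ at left turns and the point of $P$ at right turns. The feedback then depends only on the node, the demonstration and the current turn.

Each turn is therefore a fair coin given everything the teacher has seen. Each round on the path costs at least $\frac1{32}$ in expectation, and later rounds have nonnegative regret. Some fixed path attains at least the average. $\square$

## C Details for Specific Classes of Constraints (Section 4.3)

We write single points without braces, and $e_j$ now denotes a coordinate vector.

**Proof of Theorem 2(a).** The class has $2^{d_c}$ members. It shatters the tree that has the label $(0,e_j)$ throughout level $j$. $\square$

**Proof of Theorem 2(b).**

*Upper bound on $B_{\rm pt}$.* If the set with thresholds $\delta$ is blocked at $(a,b)$, then
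$$g_j(a)=\delta_j<g_j(b)\quad\text{for some }j.\tag{5}$$
Otherwise every $j$ has $g_j(a)<\delta_j$ or $g_j(b)\le\delta_j$. By convexity, a small step from $a$ toward $b$ would then satisfy all constraints.

Take a shattered tree of depth $k$ and a path realized by $\delta$. For each $j$, record the first level at which the path turns right at a node $(a,b)$ with $g_j(a)=\delta_j$, or record that there is none.

This record determines the path, as follows. At a recorded level, turn right and read off the corresponding thresholds from $a$. At any other level, turn right exactly when $b$ violates a threshold that has already been read. This rule is correct at right turns by (5), and at left turns because $b$ then violates no threshold. Hence $2^k\le(k+1)^m$, and $k=O(m\log m)$.

*Lower bound on $B_{\rm pt}$ for boxes.* Let the thresholds be a permutation of $1,\dots,m$. In phase $i$, the coordinates with thresholds below $i$ have been identified. Let $J$ be the set of the other $m-i+1$ coordinates. For $J'\subseteq J$, consider the node
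$$(i\mathbf 1_J,\ i\mathbf 1_J+\mathbf 1_{J'}).$$
The box is blocked if the coordinate with threshold $i$ lies in $J'$. Otherwise it contains the second point. Binary search among $2^{\lfloor\log_2|J|\rfloor}$ candidates for this coordinate gives $\lfloor\log_2|J|\rfloor$ levels. The total depth is $\sum_{k=1}^m\lfloor\log_2k\rfloor=\Omega(m\log m)$.

*Boxes have $B_{\rm poly}=\infty$.* It suffices to use two coordinates. Let $G_u$ be the box with upper corner $\delta^u=(u,1/u)$, for $u=1,\dots,2^k$. The functional $n_u(c)=c_1/u+uc_2$ is at most 2 on $G_u$. Also
$$n_u(\delta^{u'})=u'/u+u/u'\ge2,$$
with equality only for $u'=u$.

At each node, split the remaining indices into a left and a right half. Let $Q$ be the convex hull of the left corners and $P$ that of the right corners. Every left box reaches $Q$. Every right box $G_u$ reaches $P$, and it is blocked because $n_u\ge2$ on $P$ and $n_u>2$ on $Q$. This gives a shattered tree of any depth $k$. $\square$

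**Proof of Theorem 2(c).** The class has at most $(2M+1)^{m(d_c+1)}$ members, which gives the upper bound.

For the lower bound, write $c=(p_0,p_1,p_2,\lambda,z)$ with $z\in\mathbb R_+^{d_c-4}$, and let $U=\lfloor\sqrt M\rfloor$. For $\theta_{ij}\in\{0,\dots,U-1\}$, consider the cone defined by
$$\sum_j\theta_{ij}z_j\le\lambda+U(p_2-2ip_1+i^2p_0),\qquad i=1,\dots,m .$$
Its coefficients have absolute value at most $2m^2U\le M$.

Take $p=(1,k,k^2)$ with $k\in\{1,\dots,m\}$, and take $z=e_j$ and $\lambda\ge0$. Constraint $i$ then reads $\theta_{ij}\le\lambda+U(k-i)^2$. So this point lies in the cone exactly when $\theta_{kj}\le\lambda$. With $P=\{0\}$, binary search on each $\theta_{kj}$ in turn gives depth $m(d_c-4)\lfloor\log_2U\rfloor=\Omega(md_c\log M)$.

For real coefficients, use the cones $\{c:\theta c_1\le c_2\}$ with $\theta\in[0,1]$. The nodes $(0,(1,\lambda))$ allow binary search to any depth. $\square$

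## D Details for Teaching under Inexact Feedback (Sections 3.2 and 5)

### D.1 The Soft Learner Satisfies (1)

Parametrize policies by their discounted occupancy measures. On the polytope of these measures, causal entropy is continuous and strictly concave [24], with values in $[0,H_{\max}]$ for $H_{\max}=\ln|\mathcal A|/(1-\gamma)$. The two penalties are convex. The maximizer is therefore unique and depends continuously on $x$.

Let $\Psi$ be the entropy minus the preference penalty. It is concave, at most $H_{\max}$ everywhere, and nonnegative at admissible policies.

If $y=y(x)$ equals $x$, then (1) is trivial. Otherwise, move the learner's occupancy measure a fraction $\theta$ toward an admissible one with reward features $z$. The objective changes by at least
$$-\theta H_{\max}+\theta\,C_r\,\frac{\langle x-y,z-y\rangle}{\|x-y\|}+o(\theta).$$
By optimality, this change is not positive. Letting $\theta\to0$ gives (1). $\square$

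### D.2 Proofs of Theorem 3 and Corollary 1

**Theorem 3.** At the start of each round, discard the candidates that have no admissible policy. Let $\hat f$ be the pointwise lower median of the distance functions $f_h$ of the survivors. It is 1-Lipschitz. Draw $x_t$ from (2) with $\eta=5\rho$. Put $r_t=\|x_t-o_t\|$, and discard every $h$ with $|f_h(x_t)-r_t|>3\rho$.

We have $|r_t-f_t(x_t)|\le2\rho$, so the candidate that is $\rho$-close to the truth always survives. If $|f_t(x_t)-\hat f(x_t)|>5\rho$, then $|r_t-\hat f(x_t)|>3\rho$, and at least half of the survivors are discarded. This happens at most $\log_2N$ times.

The regret of a round is at most $\ell(x_t)+\rho$. Lemma 1(b) now gives
$$\mathbb E\,\mathrm{Reg}_T\le2e^4\log_2N+(5e^2d_r+1)\rho T\le110\log_2N+38\,d_r\rho T.\qquad\square$$

**Corollary 1.** Let $\rho=1/(d_rT)$. Take as candidates all systems whose entries are multiples of $\kappa\rho/(L+1)$ in $[-1,1]$. Then $\log N=O(md_c\log(2Ld_rT/\kappa))$.

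Rounding the true system changes each constraint value by at most $\kappa\rho$ in every task. Take a policy that is admissible for one of the two systems, and mix its occupancy measure with weight $\rho$ with that of the slack policy. The mixture is admissible for the other system, and its reward features have moved by at most $\rho$. So Theorem 3 applies. $\square$

### D.3 Proof of Theorem 4

We first show that a demonstration chosen as in step 2 is good whenever the predicted response is accurate.

**Proposition 1.** *Let $x=\operatorname{Proj}_{\Omega_r}(\hat y+\alpha w)$, and let the response $y$ to $x$ satisfy (1). Then*
$$V-\langle w,y\rangle\le\frac{(\alpha+\zeta)^2}{4\alpha}+\frac{\|y-\hat y\|}{\alpha}.$$

*Proof.* Let $z\in K$ attain $V$, and put $u=x-y$. The projection property gives $\langle\hat y+\alpha w-x,z-x\rangle\le0$. By (1) and $\|z-x\|\le1$,
$$\alpha\langle w,z-x\rangle\le\langle u,z-x\rangle+\langle y-\hat y,z-x\rangle\le\zeta\|u\|-\|u\|^2+\|y-\hat y\| .$$
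Add $\alpha\langle w,u\rangle\le\alpha\|u\|$ and maximize over $\|u\|$. $\square$

Now fix a round $t$, and write $y=y_t$, $\hat y=\hat y(x_t)$ and $r=\sqrt8\,\sigma$. Put
$$\Delta_h=y_h(x_t)-y,\qquad\psi_h=\frac{\|\Delta_h\|}{\sqrt{r^2+\|\Delta_h\|^2}},\qquad J_t=\sum_hp_t(h)\psi_h^2 .$$

**Proposition 2.** *If $J_t\le1/18$, then $\|\hat y-y\|\le15\sigma\sqrt{J_t}$.*

*Proof.* We may assume $a=\|\hat y-y\|>0$. Let $v=(\hat y-y)/a$ and $\omega_h=(r^2+\|\hat y-y_h(x_t)\|^2)^{-1/2}$. The first-order condition for $\hat y$, paired with $v$, reads
$$\sum_hp_t(h)\,\omega_h\big(a-\langle\Delta_h,v\rangle\big)=0 .$$

If $\|\Delta_h\|\le r$, then $1/(2r+a)\le\omega_h\le1/r$ and $\|\Delta_h\|/r\le\sqrt2\psi_h$. So
$$\omega_h(a-\langle\Delta_h,v\rangle)\ge\frac a{2r+a}-\sqrt2\psi_h .$$
If $\|\Delta_h\|>r$, the same expression is at least $-1\ge-\sqrt2\psi_h$. Candidates of this second kind have total weight at most $2J_t$. By Cauchy–Schwarz,
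$$(1-2J_t)\frac a{2r+a}\le\sqrt2\sum_hp_t(h)\psi_h\le\sqrt{2J_t}.$$
Hence $\frac a{2r+a}\le\frac98\sqrt{2J_t}\le\frac38$. This gives $a\le\frac{18}5r\sqrt{2J_t}\le15\sigma\sqrt{J_t}$. $\square$

**Proof of Theorem 4.** For the true learner $h^*$,
$$\frac{p_t(h^*)}{p_{t+1}(h^*)}=\sum_hp_t(h)\exp\frac{2\langle\xi_t,\Delta_h\rangle-\|\Delta_h\|^2}{4\sigma^2}.$$
By (3), the conditional expectation of this ratio is at most $\sum_hp_t(h)e^{-\|\Delta_h\|^2/r^2}$. Since $e^{-u}\le1/(1+u)$ for $u\ge0$, this is at most $1-J_t$. Taking logarithms, applying Jensen's inequality and telescoping gives
$$\sum_t\mathbb EJ_t\le\ln N .$$

A round with $J_t>1/18$ has regret at most $1\le18J_t$. In all other rounds we apply the two propositions. By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{Reg}_T\le T\frac{(\alpha+\zeta)^2}{4\alpha}+\frac{15\sigma\sqrt{T\ln N}}{\alpha}+18\ln N .$$
Write $\alpha=\alpha_0+\zeta$. Then $(\alpha+\zeta)^2/(4\alpha)\le\alpha_0/4+\zeta$ and $1/\alpha\le1/\alpha_0$. Substituting $\alpha_0=8\sqrt\sigma(\ln N/T)^{1/4}$ gives the claim. $\square$

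### D.4 Proof of Theorem 5

**The task.** Let $\epsilon=\frac14\big(\ln N/(nT)\big)^{1/4}\le\frac14$, and let
$$A=\Big\{(y_0,y')\in[0,\epsilon]\times\mathbb R_+^N:\ \textstyle\sum_{i=1}^Ny_i\le1\Big\},\qquad y'=(y_1,\dots,y_N).$$
The discount is $\frac12$, and the start state has zero features. The actions are the vertices $a$ of $A$. Action $a$ leads to an absorbing state $s\in\{\pm1\}^{N+1}$ with probability
$$\nu_a(s)=2^{-N-1}\big(1+\langle a,s\rangle/4\big).$$
Set $\phi_r(s)=4s$ and $\phi_c(s)=(\mathbf 1+s)/2$. A policy with mean action $y$ then has $\mu_r=y$ and $\mu_c=\mathbf 1/2+y/8$. Each of its state trajectories amounts to one draw from $\nu_y$.

The reward is $y_0$. Learner $i$ has the single constraint $y_0\le\epsilon y_i$, which is a linear inequality in $\mu_c$. Its best admissible reward is $\epsilon$. Since $\operatorname{diam}A\le2$, we halve the reward features at the end.

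**The observations.** The density of $\nu_y$ relative to the uniform distribution lies in $[\frac12,\frac32]$. For unit $v$, Hoeffding's inequality therefore gives $\Pr(|\langle v,s\rangle|>u)\le3e^{-u^2/2}$. So the centered features are sub-Gaussian with an absolute constant, and their average over $n$ draws satisfies (3) with $\sigma=O(n^{-1/2})$. The same density bounds give
$$\mathrm{KL}(\nu_y\|\nu_{\tilde y})\le\chi^2(\nu_y\|\nu_{\tilde y})\le\|y-\tilde y\|^2/8 .\tag{6}$$

**The responses.** Let $(y_0,y')$ be the response of learner $i$ to $(x_0,x')$. Apply the projection inequality with the admissible point $(\min\{y_0,\epsilon x_i\},x')$. This gives
$$\|x'-y'\|^2\le|x_0-y_0|\,(y_0-\epsilon x_i)_+\le\epsilon^2|y_i-x_i| .$$
Hence $\|x'-y'\|\le\epsilon^2$, and so
$$y_0\le\epsilon x_i+\epsilon^3,\qquad\|y-(0,x')\|^2\le2\epsilon^4+2\epsilon^2x_i.\tag{7}$$

**Change of measure.** Let $\mathbb P_i$ be the law of the interaction with learner $i$. Let $\mathbb P_0$ be the law when the response is always $(0,x')$. Define the events
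$$E_i=\Big\{\textstyle\sum_{t\le T}x_{t,i}>\epsilon^2T\Big\}.$$
At most $\epsilon^{-2}$ of them can occur together. Since $N\ge nT$ and $N\ge2^{16}$, some $i$ therefore has
$$\mathbb P_0(E_i)\le\frac1{N\epsilon^2}\le\frac{16}{\sqrt N}\le N^{-1/4}.$$

Stop the interaction as soon as a demonstration takes $\sum_tx_{t,i}$ above $\epsilon^2T$, before its feedback is given. The stopped history determines $E_i$. By (6), (7) and the chain rule, the divergence $\mathrm{KL}(\mathbb P_i\|\mathbb P_0)$ of the stopped histories is at most
$$\tfrac n8\,(2\epsilon^4T+2\epsilon^4T)=\tfrac1{512}\ln N .$$
The data-processing inequality gives
$$\mathbb P_i(E_i)\ln\frac1{\mathbb P_0(E_i)}\le\tfrac1{512}\ln N+\ln2 .$$
Hence $\mathbb P_i(E_i)\le\frac1{128}+\frac14<\frac12$.

Outside $E_i$, (7) bounds the total reward by $2\epsilon^3T\le\epsilon T/8$. Regret is always nonnegative, so its expectation under $\mathbb P_i$ is at least $\frac7{16}\epsilon T$. Halving the reward features leaves
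$$\tfrac7{32}\,\epsilon T\ \ge\ \tfrac1{20}\,n^{-1/4}\,T^{3/4}(\ln N)^{1/4}.\qquad\square$$
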